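\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vc}{vc}

\title{Computing near-optimal distributionally robust commitments\\
in security games with unknown correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Stackelberg security game, a defender commits to a randomized allocation of resources and an attacker then picks a target. The defender often has statistical information about the payoffs at each target, but none about how the targets depend on each other. We study distributionally robust commitment in this situation, with payoffs in $[0,1]$ and identical resources that each protect one target. Our main result is a polynomial-time approximation scheme. Suppose that each target has finitely many possible payoffs, whose distribution lies in a convex set that allows efficient linear optimization. Then a commitment within an additive $\eps$ of optimal can be computed in time $(I/\eps)^{O(1/\eps)}$, where $I$ is the input size. The proof rests on a duality theorem: although there are exponentially many payoff profiles, $O(1/\eps)$ thresholds on the attacker's utility certify the worst-case value of any commitment up to $\eps$. For finite payoff sets with polyhedral or strictly feasible conic constraints, the duality also gives an exact mixed-integer conic program of polynomial size. The scheme extends to continuous payoffs under per-target moment constraints, per-target Wasserstein balls, and a joint Wasserstein ball around a fixed number of nominal profiles. For fixed $\eps$, its running time is then also polynomial in the inverse of a Slater constant or of the radius. Finally, we prove two lower bounds. Under the Exponential Time Hypothesis, the exponent $1/\eps$ cannot be replaced by $1/\eps^{\beta}$ for any $\beta<1$. If the defender instead knows the means and a bound on the full covariance matrix, then no polynomial-time approximation scheme exists unless $\mathrm{P}=\mathrm{NP}$.
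\end{abstract}

\section{Introduction}

In a Stackelberg game, a leader fixes a mixed strategy and a follower responds after observing it. When the payoffs of a normal-form game are known, linear programming finds the best such commitment \cite{CS06}. The best-known application is to \emph{security games} \cite{KJT09,Tambe11}, in which the leader spreads a few resources over many targets and the follower attacks one of them.

The follower's payoffs are rarely known, and what is known about them tends to come one target at a time. An expert may assess the value of one airport terminal, or a survey may give the mean and variance of the animal population in one part of a park. The dependence among hundreds of such quantities is much harder to estimate.

The Bayesian approach requires a joint prior nonetheless. Bayesian security games are NP-hard even when the follower types are listed explicitly \cite{LCK16}, and two possible payoffs at each of $n$ targets already generate $2^n$ types. Kiekintveld, Marecki and Tambe \cite{KMT11} attach a payoff distribution to each target and solve the resulting games by sampling and heuristics.

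The robust approach discards probabilities. Kiekintveld, Islam and Kreinovich \cite{KIK13} give an efficient approximation algorithm for security games in which every follower payoff lies in a known interval. In that model a very unlikely payoff counts as much as a typical one. For normal-form games in which the follower may play any approximate best response, Gan et al.\ \cite{GHWX23} give a quasi-polynomial approximation scheme and rule out a fully polynomial one unless $\mathrm{P}=\mathrm{NP}$.

Ananthanarayanan and Kroer \cite{AK22} introduced a model between these two. Their leader solves
\[
\max_{x}\ \inf_{\mu\in\D}\ \underset{u\sim\mu}{\bbE}\, h(x,u),
\]
where $h(x,u)$ is her utility when a follower with payoffs $u$ best responds to $x$, and $\D$ is an \emph{ambiguity set} of distributions. They prove that a maximizer exists, and give mixed-integer methods for finite sets of follower utilities and for Wasserstein balls. These methods have no polynomial bound on their running time. Their paper ends with two questions. Do ambiguity sets defined by moments lead to mixed-integer conic programs? Does the structure of security games allow more scalable algorithms?

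We answer both questions for ambiguity sets that constrain each target separately and leave the dependence between targets arbitrary. Such sets are well understood when the objective is the expected utility of the agent who chooses \cite{NST09}. Here one player chooses and the other is paid, so the objective is neither concave nor continuous in $x$. The closest work that we know of is on correlation-robust pricing, a line begun by Carroll \cite{Carroll17}. For a unit-demand buyer with exactly known marginals, Babaioff et al.\ \cite{BFGLT20} compute the worst joint distribution for \emph{given} prices. They also show that optimal prices are NP-hard to approximate within a multiplicative factor $n^{1/2-\eps}$, and they obtain a constant factor under monotone hazard rates. To our knowledge, no approximation scheme was known for the leader's problem, in security games or in pricing, even for exactly known finitely supported marginals.

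\subsection{Our contributions}

Throughout, payoffs lie in $[0,1]$, errors are additive, the follower breaks ties in the leader's favor, and $I$ is the input size. Our security games have identical resources and no scheduling constraints.

Our main result (Theorem~\ref{thm:ptas}) computes an $\eps$-optimal commitment in time $(I/\eps)^{O(1/\eps)}$. It allows any number of targets and resources, any finite set of payoffs at each target, and any compact convex per-target ambiguity sets that allow efficient linear optimization. The leader's payoffs may be uncertain too. The resource constraint is met exactly, and no smoothness or genericity is assumed. The result also holds when information is available on disjoint groups of boundedly many targets, and it gives an additive scheme for the pricing problem of \cite{BFGLT20} with finitely many values in $[0,1]$.

The algorithm comes from an exact dual description of the worst-case value (Theorem~\ref{thm:dual}). We show that the dual solution can be compressed to $O(1/\eps)$ thresholds, whatever the number of targets (Theorem~\ref{thm:ladder}). Once the thresholds are fixed, the targets interact only through $O(1/\eps)$ packing constraints. For finite payoff sets, the uncompressed dual gives an exact mixed-integer conic program of polynomial size (Theorem~\ref{thm:mip}). That program also applies to normal-form games with a separate ambiguity set for each follower action.

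We then treat continuous payoffs (Theorem~\ref{thm:cont}). The scheme covers per-target moment constraints with Slater constant $\sigma$, and per-target Wasserstein balls of radius $\theta$. It also covers the joint Wasserstein ball of \cite{AK22} when the number of nominal profiles is fixed. For fixed $\eps$, the running time is polynomial in $I$ and in $1/\sigma$ or $1/\theta$.

Finally, we show that there is little room for improvement. Under the Exponential Time Hypothesis (ETH), the exponent cannot be lowered to $1/\eps^{\beta}$ with $\beta<1$, even for exactly known marginals (Theorem~\ref{thm:eth}). With the mean--covariance sets of Delage and Ye \cite{DY10}, which couple the targets, some constant error is NP-hard to achieve (Theorem~\ref{thm:cov}). Thus the tractability of moment ambiguity depends on whether moments across targets are constrained.

\section{Stackelberg Games with Marginal Ambiguity}\label{sec:model}

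The leader chooses $x$ from a nonempty polytope $X$. The follower's finitely many actions are partitioned into nonempty \emph{sites} $A_1,\dots,A_n$. Site $i$ has a finite set $E_i$ of \emph{types}. We take these sets to be disjoint and write $E=\bigcup_i E_i$ and $N=|E|$. A type $e\in E_i$ specifies, for each $a\in A_i$, a leader payoff $\ell_e(x,a)$ and a follower payoff $f_e(x,a)$. Both are affine in $x$ and take values in $[0,1]$. Put
\[
V_e(x)=\max_{a\in A_i}f_e(x,a),\qquad
\Lambda_e(x)=\max\{\ell_e(x,a): a\in A_i,\ f_e(x,a)=V_e(x)\}.
\]
These are the two players' utilities if the follower goes to site $i$ and the site has type $e$. The follower sees $x$ and the \emph{profile} $u=(u_1,\dots,u_n)\in\prod_iE_i$, and best responds with ties broken for the leader. The leader receives
\[
h(x,u)=\max\{\Lambda_{u_i}(x): V_{u_i}(x)=\max\nolimits_{i'}V_{u_{i'}}(x)\}.
\]

Each site has a nonempty compact convex set $\D_i\subseteq\Delta(E_i)$ of distributions on its types. The \emph{marginal ambiguity set} $\D$ consists of all distributions on profiles whose $i$-th marginal lies in $\D_i$ for every $i$. As in \cite{AK22}, the leader maximizes
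\[
g(x)=\inf_{\mu\in\D}\ \underset{u\sim\mu}{\bbE}\,h(x,u).
\]
We call $x\in X$ \emph{$\eps$-optimal} if $g(x)\ge\sup_X g-\eps$. We always take $0<\eps<1$, and all input numbers are rational.

\begin{definition}\label{def:sep}
A game is \emph{separable of dimension $d$} if
\[
X=\Big\{(x_1,\dots,x_n): x_i\in X_i,\ \sum_i\|x_i\|_1\le r\Big\}
\]
for polytopes $X_i\subseteq[0,1]^d$ given by inequalities, and the payoffs at site $i$ are functions of $x_i$ alone that map $X_i$ to $[0,1]$. A \emph{security game} is the case in which $d=1$, $X_i=[0,1]$, and every site is a single action, called a \emph{target}.
\end{definition}

In a security game, $r$ is the number of resources and $x_i$ is the probability that target $i$ is covered \cite{KJT09}. A type is a vector $(\ell^0,\ell^1,f^0,f^1)\in[0,1]^4$ of uncovered and covered payoffs, so that $\ell_e=(1-x_i)\ell^0+x_i\ell^1$ and $f_e=(1-x_i)f^0+x_if^1$. With $d>1$, a site can be a group of $d$ targets about which the leader has joint information.

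\subsection{The worst-case value of a commitment}

The rest of this section does not use separability. Fix $x$, and number the types $1,\dots,N$ so that $(V_e,\Lambda_e)$ is lexicographically nondecreasing in $e$. We call $\max_iu_i$ the \emph{winner} of the profile $u$. Then $h(x,u)=\Lambda_{\max_iu_i}$. We describe the $n$ marginals by one vector $p\in\R^E$ whose restriction to each $E_i$ is a distribution. The first step is to replace joint distributions by laws of the winner.

\begin{lemma}\label{lem:winner}
The minimum of $\bbE\,h(x,u)$ over joint distributions with marginals $p$ equals the minimum of $\sum_ew_e\Lambda_e$ over $w\in\R^E$ such that $0\le w\le p$ and
\begin{equation}\label{eq:suffix}
\sum_{e\ge t}w_e\ \ge\sum_{e\in E_i,\ e\ge t}p_e\qquad\forall\, i\in[n],\ t\in E .
\end{equation}
\end{lemma}

\begin{proof}
The law of the winner under any joint distribution is feasible, since a type can win only when it is drawn, and the winner is at least $u_i$.

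Conversely, let $w$ be feasible. Taking $t=1$ shows that its total mass is at least $1$. Remove mass from the lowest types until the total is $1$. Each sum $\sum_{e\ge t}w_e$ is replaced by its minimum with $1$, so $w$ stays feasible, and the objective does not increase.

Let $Z$ have law $w$, and fix $i$. The measures $w|_{E\setminus E_i}$ and $(p-w)|_{E_i}$ have the same total mass. By \eqref{eq:suffix} the first stochastically dominates the second, so their quantile coupling pairs each point of the first with a point of the second that is no larger. If $Z\in E_i$, set $u_i=Z$. Otherwise draw $u_i$ from this coupling, given $Z$. Then $u_i$ has law $p|_{E_i}$ and $u_i\le Z$. Do this for all $i$, independently given $Z$. The resulting profile has marginals $p$ and winner $Z$.
\end{proof}

A \emph{potential} is a family $\Phi=(\Phi_1,\dots,\Phi_n)$ of nonnegative nondecreasing functions on $E$. Given a potential, write
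\[
H=\sum_i\Phi_i,\qquad \phi_e=\Phi_i(e)-\big(H(e)-\Lambda_e\big)^+\quad\text{for }e\in E_i .
\]
Let $P_i:[0,\infty)\to\R$ interpolate linearly between the origin and the points $(H(e),\Phi_i(e))$, $e\in E$, and continue with slope $1/n$ after $H(N)$. This is well defined, because $\Phi_i$ is constant wherever $H$ is constant and vanishes wherever $H$ does. The functions $P_i$ are nondecreasing and satisfy
\begin{equation}\label{eq:interp}
P_i(H(e))=\Phi_i(e),\qquad \sum_iP_i(s)=s .
\end{equation}
In particular, they are $1$-Lipschitz.

\begin{theorem}\label{thm:dual}
For every $x\in X$,
\[
g(x)=\max_{\Phi:\ H\le1}\ \sum_{i=1}^n\ \min_{p\in\D_i}\ \sum_{e\in E_i}p_e\phi_e .
\]
\end{theorem}

\begin{proof}
Fix the marginals $p$. Attach a multiplier $y_{it}\ge0$ to each constraint \eqref{eq:suffix}, and set $\Phi_i(e)=\sum_{t\le e}y_{it}$. This identifies multipliers with potentials. The Lagrangian is
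\[
\sum_i\sum_{e\in E_i}p_e\Phi_i(e)+\sum_ew_e\big(\Lambda_e-H(e)\big),
\]
and its minimum over $0\le w\le p$ is $\sum_ep_e\phi_e$. By linear programming duality, the minimum in Lemma~\ref{lem:winner} equals $\max_\Phi\sum_ep_e\phi_e$.

We may require $H\le 1$. Indeed, replace $\Phi_i(e)$ by $P_i(\min\{H(e),1\})$. This lowers $\Phi_i(e)$ by at most $(H(e)-1)^+$. Since $\Lambda_e\le1$, it lowers $(H(e)-\Lambda_e)^+$ by exactly that amount. So no $\phi_e$ decreases.

The potentials with $H\le1$ form a compact convex set. The function $\sum_ep_e\phi_e$ is continuous, linear in $p$ and concave in $\Phi$. By the minimax theorem we may exchange the minimum over $p\in\prod_i\D_i$ with the maximum over $\Phi$. The inner minimum then splits over the sites.
\end{proof}

For exactly known marginals, the theorem says that certain union bounds are all tight at once. To secure utility $s$, the leader relies on a \emph{decoy} site $b$ that is attractive to the follower and acceptable to her. She then subtracts the chances that unacceptable sites are more attractive.

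\begin{corollary}\label{cor:layer}
If every $\D_i$ is a single distribution, then $g(x)=\int_0^1Q(s)\,ds$, where
\[
Q(s)=\max_{b\in[n],\ \tau\in\R}\Big\{\Pr[V_{u_b}\ge\tau,\ \Lambda_{u_b}\ge s]-\sum_{i\ne b}\Pr[V_{u_i}>\tau,\ \Lambda_{u_i}<s]\Big\}.
\]
\end{corollary}

\begin{proof}
If the first event occurs and none of the others does, then $h\ge s$. Hence $\Pr[h\ge s]\ge Q(s)$ under every joint distribution, and $g(x)\ge\int_0^1Q$.

For the converse, take an optimal potential. For $0<s\le H(N)$, let $t(s)$ be the first type $e$ with $H(e)\ge s$. Then
\[
\Phi_i(e)=\int_0^{H(N)}P_i'(s)\one[e\ge t(s)]\,ds,\qquad
(H(e)-\Lambda_e)^+=\int_0^{H(N)}\one[e\ge t(s),\ \Lambda_e<s]\,ds .
\]
The derivatives $P_i'(s)$ are nonnegative and sum to one, so Theorem~\ref{thm:dual} gives
\[
g(x)\le\int_0^{H(N)}\max_b\Big\{\Pr[u_b\ge t(s)]-\sum_i\Pr[u_i\ge t(s),\ \Lambda_{u_i}<s]\Big\}\,ds .
\]
Combine the term $i=b$ with the first probability and take $\tau=V_{t(s)}$. This shows that the integrand is at most $Q(s)$. Finally, $Q\ge0$, as any $\tau>1$ shows.
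\end{proof}

For two sites and a single level $s$, bounds of this kind are classical \cite{Rus82}. For pricing, Babaioff et al.\ \cite{BFGLT20} showed by a greedy construction that one coupling is worst at all price levels simultaneously.

\subsection{Short certificates}

A potential refers to the order of all $N$ types, and this order changes with $x$. We now replace it by a certificate in which each type is compared only with a few numbers.

\begin{definition}
A \emph{ladder} with $L$ rungs consists of thresholds $0=\tau_0\le\tau_1\le\dots\le\tau_L\le\tau_{L+1}=1$ and shares $y_{ij}\ge0$, for $i\in[n]$ and $j\in[L]$, with $\sum_iy_{ij}\le1$ for each $j$. A height $j\in\{0,\dots,L\}$ is \emph{admissible} for a type $e\in E_i$ if $\tau_j\le V_e(x)\le\tau_{j+1}$. The \emph{score} of $e$ and the \emph{value} of site $i$ are
\[
S_e=\frac1L\max_{j\text{ admissible}}\Big\{\sum_{l=1}^jy_{il}-\big(j-\lfloor L\Lambda_e(x)\rfloor\big)^+\Big\},
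\qquad
\psi_i(x,\tau,y)=\min_{p\in\D_i}\sum_{e\in E_i}p_eS_e .
\]
\end{definition}

Rung $j$ can be read as a promise that the leader gets at least $j/L$ whenever the follower gets at least $\tau_j$. A site earns its share of every rung that it reaches, and it pays in full for each of those promises that it breaks. Shares may be fractional because the minimax step can spread the role of decoy over many sites. All scores lie in $[-1,1]$.

\begin{theorem}\label{thm:ladder}
Let $x\in X$ and $L\ge1$. Every ladder satisfies $\sum_i\psi_i\le g(x)$, and some ladder with $L$ rungs satisfies $\sum_i\psi_i\ge g(x)-2/L$.
\end{theorem}

\begin{proof}
Fix a ladder and a profile $u$. Let $j_i$ attain the maximum in $S_{u_i}$, and let $j^*=\max_ij_i$. We claim that some site $b$ with the largest follower utility has $j_b=j^*$. Take $i$ with $j_i=j^*$. If $V_{u_i}$ is largest, we are done. Otherwise any site $b$ with the largest follower utility has $\tau_{j^*}\le V_{u_i}<V_{u_b}\le\tau_{j_b+1}$, which forces $j_b\ge j^*$. This proves the claim. Keeping only the penalty of site $b$, we get
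\[
L\sum_iS_{u_i}\ \le\ j^*-\big(j^*-\lfloor L\Lambda_{u_b}\rfloor\big)^+\ \le\ L\Lambda_{u_b}\ \le\ L\,h(x,u).
\]
Taking expectations under any $\mu\in\D$ proves the first statement.

For the second, take an optimal potential from Theorem~\ref{thm:dual}. For $j\in[L]$ put
\[
\tau_j=\min\Big\{V_e: H(e)\ge\frac{j+1}L\Big\},\qquad
y_{ij}=L\Big[P_i\Big(\frac{j+2}L\Big)-P_i\Big(\frac{j+1}L\Big)\Big],
\]
with $\min\emptyset=1$. By \eqref{eq:interp} this is a ladder.

Let $e\in E_i$ and $j=\max\{0,\lfloor LH(e)\rfloor-1\}$. Either $j=0$ or $H(e)\ge(j+1)/L$, so $\tau_j\le V_e$. Also $H(e)<(j+2)/L$. Hence every type in the definition of $\tau_{j+1}$ comes after $e$, and $V_e\le\tau_{j+1}$. So $j$ is admissible. Its credit satisfies
\[
\frac1L\sum_{l=1}^jy_{il}=P_i\Big(\frac{j+2}L\Big)-P_i\Big(\frac2L\Big)\ \ge\ \Phi_i(e)-P_i\Big(\frac2L\Big).
\]
Its penalty satisfies $(j-\lfloor L\Lambda_e\rfloor)^+\le L(H(e)-\Lambda_e)^+$, because either $j=0$ or $j\le LH(e)-1$. Therefore
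\begin{equation}\label{eq:typewise}
S_e\ge\phi_e-P_i(2/L)\qquad\forall\, e\in E_i .
\end{equation}
Take expectations, minimize over $\D_i$, and sum over $i$. The total loss is $\sum_iP_i(2/L)=2/L$.
\end{proof}

The losses of the $n$ sites add up to $2/L$, with no dependence on $n$. This is what keeps the number of targets out of the exponent of the running time.

\section{Algorithms for Finite Sets of Types}

\subsection{An exact mixed-integer conic program}

In this subsection $X$ is any polytope and every site is a single action, which we omit from the notation. This covers security games, and also normal-form games in which a type specifies one column of each payoff matrix. Suppose that
\[
\D_i=\{p\in\Delta(E_i): B_ip-b_i\in\mathcal K_i\}
\]
for a closed convex cone $\mathcal K_i$ with dual cone $\mathcal K_i^*$. Linear and semidefinite constraints on moments have this form. Assume that $\mathcal K_i$ is polyhedral, or that $B_ip-b_i$ lies in its relative interior for some $p\in\Delta(E_i)$.

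The mixed-integer program of \cite{AK22} would need binary variables for each of the $\prod_i|E_i|$ profiles. We instead use binary variables $z_{ee'}$, which indicate that $e$ precedes $e'$:
\begin{equation}\label{eq:mip}
\begin{aligned}
\max\quad&\textstyle\sum_i(\kappa_i+b_i^\top\lambda_i)\\
\text{s.t.}\quad
&\kappa_i+(B_i^\top\lambda_i)_e\le\Phi_{ie}-\pi_e&&\forall\, i,\ e\in E_i\\
&\pi_e\ge0,\quad \pi_e\ge\textstyle\sum_i\Phi_{ie}-\ell_e(x)&&\forall\, e\\
&f_e(x)\le f_{e'}(x)+1-z_{ee'}&&\forall\, e\ne e'\\
&\Phi_{ie}\le\Phi_{ie'}+1-z_{ee'}&&\forall\, i,\ e\ne e'\\
&z_{ee'}+z_{e'e}=1,\quad z_{ee'}\in\{0,1\}&&\forall\, e\ne e'\\
&x\in X,\quad\Phi\in[0,1]^{n\times N},\quad\kappa\in\R^n,\quad\lambda_i\in\mathcal K_i^* .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:mip}
Under the assumptions of this subsection, the optimal value of \eqref{eq:mip} with $x$ held fixed is $g(x)$, and it is attained. Hence the $x$-parts of the optimal solutions are exactly the optimal commitments.
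\end{theorem}

\begin{proof}
By conic duality, the maximum over $\kappa_i$ and $\lambda_i$ is attained and equals $\min_{p\in\D_i}\sum_{e\in E_i}p_e(\Phi_{ie}-\pi_e)$. The order and the optimal potential of Theorem~\ref{thm:dual} therefore give a feasible solution of value $g(x)$.

Conversely, take any feasible solution. The tournament $z$ has a Hamiltonian path, as every tournament does. Along it, $f_e(x)$ and all $\Phi_{ie}$ are nondecreasing. Given a profile $u$, let $e$ be the last of its types on this path. Then the site of $e$ is a best response, and
\[
\sum_i(\Phi_{iu_i}-\pi_{u_i})\le\sum_i\Phi_{ie}-\pi_e\le\ell_e(x)\le h(x,u).
\]
Taking expectations shows that the objective is at most $g(x)$.
\end{proof}

\subsection{The approximation scheme}

In a separable game, $\psi_i$ depends only on $x_i$, the shares $y_i=(y_{ij})_j$, and the thresholds. So we would like to guess the thresholds and then solve a knapsack problem. A fixed grid of thresholds is not enough, since scores are discontinuous and a good commitment may rely on exact ties. The next lemma provides a suitable list of candidates.

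\begin{lemma}\label{lem:cand}
For a separable game of dimension $d$, one can compute in time $(IL)^{O(dL)}$ a set $T$ of threshold vectors, and finite sets $C_i(\tau')\subseteq X_i$ for $\tau'\in T$, with the following property. For every $x\in X$ and every ladder $(\tau,y)$ with $L$ rungs, there are $\tau'\in T$ and $x'\in X\cap\prod_iC_i(\tau')$ such that no score is smaller under $(x',\tau',y)$ than under $(x,\tau,y)$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the list consisting of the inequalities that define the $X_i$, together with all inequalities of the forms
\[
\tau_j\le\tau_{j+1},\qquad f_e(x_i,a)\ge f_e(x_i,a'),\qquad \tau_j\le f_e(x_i,a),\qquad f_e(x_i,a)\le\tau_{j+1},\qquad \ell_e(x_i,a)\ge j/L,
\]
where $e\in E_i$, $a,a'\in A_i$ and $0\le j\le L$. The list has $\mathrm{poly}(I)\cdot L$ members, and each involves the variables $x_i$ of at most one site.

Given $x$ and the ladder, choose for each type $e$ an action $a_e$ attaining $\Lambda_e(x)$ and a height $j_e$ attaining $S_e$. Let $k_e=\lfloor L\Lambda_e(x)\rfloor$. Consider all pairs of a point $x'\in\prod_iX_i$ and a threshold vector $\tau'$ such that, for all $i$, $e\in E_i$ and $a\in A_i$,
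\[
f_e(x_i',a_e)\ge f_e(x_i',a),\qquad \tau'_{j_e}\le f_e(x_i',a_e)\le\tau'_{j_e+1},\qquad \ell_e(x_i',a_e)\ge k_e/L .
\]
These pairs form a polytope that contains $(x,\tau)$ and is defined by members of $\mathcal H$. At each of its points, $j_e$ is admissible for $e$ and $\lfloor L\Lambda_e\rfloor\ge k_e$, so no score has decreased. Let $(x',\tau')$ be a vertex that minimizes $\sum_i\|x_i'\|_1$, which is a linear function here. Then $x'\in X$.

It remains to enumerate the possibilities for this vertex. Its tight constraints have full column rank. So for each $i$, some $d$ of them have an invertible matrix of coefficients of $x_i$. These express $x_i$ as an affine function of the thresholds. Substitute these functions into the other tight constraints. The result is a linear system in $\tau_1,\dots,\tau_L$ whose only solution is $\tau'$, and so $L$ of its equations determine $\tau'$. Each of these equations arises from at most $d+1$ members of $\mathcal H$.

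We obtain $T$ by trying all $|\mathcal H|^{O(dL)}$ choices and keeping the unique solutions that are threshold vectors. We obtain $C_i(\tau')$ by solving every choice of $d$ members of $\mathcal H$ for $x_i$, and keeping the unique solutions that lie in $X_i$. All these numbers solve rational linear systems of polynomial size.
\end{proof}

We say that the sets $\D_i$ \emph{allow efficient linear optimization} if the minimum over $\D_i$ of a rational linear function with coefficients in $[-1,1]$ can be computed to within $\eta$ in time polynomial in $I$, $1/\eta$ and the encoding length of the function. Explicitly given polytopes and their projections qualify.

\begin{theorem}\label{thm:ptas}
Consider a separable game of dimension $d$ with finite type sets and a marginal ambiguity set whose components $\D_i$ allow efficient linear optimization. An $\eps$-optimal commitment can be computed deterministically in time $(I/\eps)^{O(d/\eps)}$. For security games the time is $(I/\eps)^{O(1/\eps)}$.
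\end{theorem}

\begin{proof}
Let $L=\lceil4/\eps\rceil$ and $\eta=1/(nL)$. For each $\tau\in T$ from Lemma~\ref{lem:cand}, do the following.
\begin{enumerate}
\item An \emph{option} for site $i$ is a pair $(x_i,y_i)\in C_i(\tau)\times\{0,\eta,2\eta,\dots,1\}^L$. For each option, compute a multiple $\tilde\psi_i$ of $\eta/2$ with $\psi_i-\eta\le\tilde\psi_i\le\psi_i$.
\item Choose one option per site so as to maximize $\sum_i\tilde\psi_i$, subject to $\sum_i\|x_i\|_1\le r$ and $\sum_iy_{ij}\le1$ for all $j$. Skip $\tau$ if this is infeasible.
\end{enumerate}
Return the commitment $\hat x$ with the largest total $\sum_i\tilde\psi_i$.

Step 2 is solved exactly by dynamic programming over the sites. A state records the $L$ partial sums of the shares and the partial sum of the $\tilde\psi_i$. For each state we store the smallest partial sum of the $\|x_i\|_1$ that reaches it. This last sum is not rounded. There are $(nL+1)^{O(L)}$ states, so the whole algorithm takes time $(IL)^{O(dL)}$.

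By the first part of Theorem~\ref{thm:ladder}, $g(\hat x)$ is at least the total found. Now let $x\in X$ be arbitrary. By the second part of that theorem and Lemma~\ref{lem:cand}, some $\tau'\in T$, some $x'\in X\cap\prod_iC_i(\tau')$ and some shares have $\sum_i\psi_i\ge g(x)-2/L$. Round the shares down to multiples of $\eta$. Each score drops by at most $\eta$, so the sum drops by at most $n\eta=1/L$. Passing to the $\tilde\psi_i$ costs at most another $1/L$. Hence $g(\hat x)\ge g(x)-4/L\ge g(x)-\eps$.
\end{proof}

Pricing for a unit-demand buyer is a special case. Let $x_i\in[0,1]$ be the price of item $i$ and $v\in[0,1]$ its value, and put $\ell=x_i$ and $f=(1+v-x_i)/2$. Add a site with $\ell=0$ and $f=1/2$ for buying nothing, and make the resource constraint redundant. For finitely supported values in $[0,1]$ and ties broken for the seller, Theorem~\ref{thm:ptas} is thus an additive approximation scheme for the problem of \cite{BFGLT20}. Cai and Daskalakis \cite{CD11} gave such a scheme for independent values.

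\section{Algorithms for Moment and Wasserstein Ambiguity Sets}

We now consider security games in which each $E_i$ is a box in $[0,1]^4$. A side of the box may be a single point, in which case that payoff is known. The function $g$ is defined as before, for one of the following sets $\D$ of Borel distributions on $\prod_iE_i$. Here $W_2$ is the Wasserstein distance of order $2$ for the Euclidean metric, and $\sigma,\theta\in(0,1]$ are part of the input.

\begin{enumerate}
\item[(a)] \textbf{Per-target moments.} For each $i$, $\bbE\,F_i(u_i)\in K_i$. Here $K_i$ is a polyhedron, and the vector-valued map $F_i$ is $1$-Lipschitz in the sup norms and exactly computable in polynomial time at rational points. We assume the Slater condition
\[
\sigma\mathbb B\subseteq\conv F_i(E_i)-K_i,
\]
where $\mathbb B$ is the unit ball of the sup norm.
\item[(b)] \textbf{Per-target Wasserstein balls.} For each $i$, the $i$-th marginal is within $W_2$-distance $\theta$ of a given finitely supported distribution on $E_i$.
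\item[(c)] \textbf{A joint Wasserstein ball.} As in \cite{AK22}, $W_2(\mu,\nu)\le\theta$, where $\nu$ puts weights $\nu_1,\dots,\nu_k$ on given profiles $\hat u^1,\dots,\hat u^k$.
\end{enumerate}

For example, suppose that a payoff $v\in[0,1]$ has mean $\bar v\in(0,1)$ and variance at most $s^2>0$. This is case (a) with $F(v)=(v,(v-\bar v)^2/2)$ and $K=\{\bar v\}\times(-\infty,s^2/2]$. Point masses near $\bar v$ show that the Slater condition holds with $\sigma=\min\{\bar v,1-\bar v,s^2/4\}$. For several such payoffs, take the smallest of these constants.

\begin{theorem}\label{thm:cont}
In a security game, an $\eps$-optimal commitment can be computed in time $(I/(\eps\sigma))^{O(1/\eps)}$ in case (a), $(I/(\eps\theta))^{O(1/\eps)}$ in case (b), and $(I/(\eps\theta))^{O(k/\eps)}$ in case (c).
\end{theorem}

\begin{proof}
It suffices to achieve error $3\eps$. Let $\delta=\eps\sigma$ in case (a), and $\delta=\eps\theta/(4n)$ otherwise. Let $\hat E_i\subseteq E_i$ be a product grid of spacing at most $\delta$ that contains the corners of the box, together with all nominal points. Let $\hat g$ be the worst-case value over those $\mu\in\D$ that are supported on $\prod_i\hat E_i$. We first show that
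\begin{equation}\label{eq:sandwich}
g(x)\le\hat g(x)\le g(x)+\eps\qquad\forall\, x\in X .
\end{equation}
The first inequality is immediate.

\emph{Rounding.} Fix $x$ and $\mu\in\D$. Given a profile $u$, let $b$ be the attacked target, taking the smallest index if there is a choice. Round the follower's payoffs at $b$ up to the grid, and round all other payoffs down. Call the result $u'$. The follower's utility has weakly increased at $b$ and weakly decreased elsewhere, so every best response under $u'$ is a best response under $u$. The leader's payoffs have weakly decreased. Hence $h(x,u')\le h(x,u)$.

Let $\mu'$ be the law of $u'$. We will find a distribution $\mu''$ on $\prod_i\hat E_i$ with $(1-\eps)\mu'+\eps\mu''\in\D$. The expectation of $h$ under this mixture is at most $\bbE_\mu h+\eps$, which proves \eqref{eq:sandwich}.

\emph{Restoring feasibility.} In case (a), the set $Y_i=\conv F_i(\hat E_i)-K_i$ is a polyhedron, and $\sigma\mathbb B\subseteq Y_i+\delta\mathbb B$. Comparing support functions gives $(\sigma-\delta)\mathbb B\subseteq Y_i$. Write $\bbE_{\mu'}F_i=z+\zeta$ with $z\in K_i$ and $\|\zeta\|_\infty\le\delta$. The vector $-(1-\eps)\zeta/\eps$ has norm at most $\sigma-\delta$. So it equals $\bbE_{\mu_i''}F_i-z'$ for some distribution $\mu_i''$ on $\hat E_i$ and some $z'\in K_i$. Let $\mu''$ be the product of the $\mu_i''$. Under the mixture, the mean of $F_i$ is $(1-\eps)z+\eps z'\in K_i$.

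In cases (b) and (c), rounding moves a profile by at most $2\sqrt n\,\delta\le\eps\theta/2$. Let $\mu''$ be the product of the nominal distributions in case (b), and $\nu$ in case (c). Since $W_2^2$ is convex in each argument, each constrained squared distance of the mixture is at most $(1-\eps)(1+\eps/2)^2\theta^2\le\theta^2$.

\emph{Cases (a) and (b).} Here $\hat g$ is the value function of a marginal ambiguity set with finite type sets. Linear optimization over each component is a linear program. Theorem~\ref{thm:ptas} and \eqref{eq:sandwich} give a $2\eps$-optimal commitment in the stated time.

\emph{Case (c).} As in \cite{GK23,AK22}, we dualize the bound on the transport cost. On the grid this is linear programming duality, and it gives
\[
\hat g(x)=\max_{\lambda\ge0}\Big\{-\lambda\theta^2+\sum_{\omega=1}^k\nu_\omega G_\omega(x,\lambda)\Big\},\qquad
G_\omega(x,\lambda)=\min_{u\in\prod_i\hat E_i}\Big\{h(x,u)+\sum_i\rho^\omega_{u_i}\Big\},
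\]
where $\rho^\omega_e=\lambda\|e-\hat u_i^\omega\|_2^2$ for $e\in\hat E_i$. We have $0\le G_\omega\le1$, so we may assume $\lambda\le1/\theta^2$. As $G_\omega$ is nondecreasing in $\lambda$, rounding $\lambda$ up to a multiple of $\eps/\theta^2$ loses at most $\eps$. We try all $O(1/\eps)$ such values.

For fixed $\lambda$, $G_\omega$ is the worst-case value for the components $\D_i=\Delta(\hat E_i)$, with the linear term $\sum_e\rho_e^\omega p_e$ added to the objective. This term passes through the minimax step of Theorem~\ref{thm:dual}. The inequalities in the proof of Theorem~\ref{thm:ladder}, including \eqref{eq:typewise}, hold profile by profile or type by type. So that theorem holds for $G_\omega$, with each score $S_e$ replaced by $S_e+\rho_e^\omega$.

Now use one ladder for each $\omega$, with scores $S_e^\omega$. The value of site $i$ becomes
\[
\sum_\omega\nu_\omega\min_{e\in\hat E_i}\big(S_e^\omega+\rho_e^\omega\big).
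\]
It lies in $[-1,1]$, because $\rho^\omega\ge0$ vanishes at $\hat u_i^\omega$. The proof of Lemma~\ref{lem:cand} applies with $kL$ threshold variables and one height per type and ladder. The dynamic program applies with $kL$ sums of shares. Since the weights $\nu_\omega$ sum to one, the error bounds are unchanged. We obtain a commitment together with a lower bound on its value of $\sum_\omega\nu_\omega G_\omega$, and this bound is within $\eps$ of the maximum over $X$. Subtract $\lambda\theta^2$ and keep the best $\lambda$. The result is $2\eps$-optimal for $\hat g$, and so $3\eps$-optimal for $g$.
\end{proof}

\section{Lower Bounds}

We use the following consequence of Dinur's quasi-linear PCP theorem \cite{Dinur07} and the linear-size reductions of Papadimitriou and Yannakakis \cite{PY91}. There are a rational constant $\gamma\in(0,1)$ and a polynomial-time map that takes a 3-CNF formula with $M$ clauses to an integer $r_0$ and a graph $(\mathsf V,\mathsf E)$. The graph has no isolated vertices and has $m\le M\,\mathrm{polylog}\,M$ edges. Its vertex cover number $\vc$ satisfies
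\begin{equation}\label{eq:gap}
\vc\le r_0\ \text{ if the formula is satisfiable},\qquad \vc\ge r_0+\gamma m\ \text{ otherwise}.
\end{equation}
Under ETH, satisfiability cannot be decided in time $2^{o(M)}$ \cite{IPZ01}. Combining these facts to bound the running time of approximation schemes follows Marx \cite{Marx07}.

In both reductions the leader's payoff at each target is known and does not depend on coverage.

\subsection{The exponent is almost optimal}

\begin{theorem}\label{thm:eth}
Consider security games with marginal ambiguity in which each $\D_i$ is a single finitely supported distribution. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes an $\eps$-optimal commitment in time polynomial in $I$ and $1/\eps$. Under ETH, none does so in time $(I/\eps)^{O(1/\eps^\beta)}$ for any fixed $\beta<1$.
\end{theorem}

\begin{proof}
We assign one level of leader utility to each edge. At that level there will be two useful thresholds, one for each endpoint.

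Let the edges be $\{v_j,v_j'\}$ for $j\in[m]$. Put $q=1/(3m)$ and $r=r_0$. We state the follower's payoffs as integers, to be divided by $4m+3$. There are three kinds of targets.
\begin{itemize}
\item One \emph{default} target has leader payoff $0$ and follower payoff $1$.
\item Each vertex $v$ is a target with leader payoff $0$. For each $j$ with $v=v_j$, with probability $q$ it has $(f^0,f^1)=(4j+1,4j)$. For each $j$ with $v=v_j'$, with probability $q$ it has $(f^0,f^1)=(4j+3,4j+2)$. With the remaining probability it has $(0,0)$.
\item For each $j\in[m]$, a decoy $b_j$ has leader payoff $j/m$. Regardless of coverage, its follower payoff is $4j$ with probability $q$, is $4j+2$ with probability $(3(m-j)+1)q$, and is $0$ otherwise.
\end{itemize}
For a commitment $x$, let $\chi_j=1$ if $x_{v_j}<1$ and $x_{v_j'}<1$, and let $\chi_j=0$ otherwise.

We compute $Q(s)$ from Corollary~\ref{cor:layer} for $(j-1)/m<s\le j/m$. Only a decoy $b_k$ with $k\ge j$ can give a positive value. The threshold may be raised to the next atom of that decoy. At $\tau=0$, the default target makes the value nonpositive. This leaves $\tau=4k$ and $\tau=4k+2$.

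At both thresholds, the decoys $b_l$ with $l<j$ and the vertex types belonging to edges $l<k$ cost nothing. The vertex types belonging to edges $l>k$ cost $2(m-k)q$ in total. Adding the two types of edge $k$, we get the values
\begin{align*}
\tau=4k:&\quad (3(m-k)+2)q-2(m-k)q-q-q\,\one[x_{v_k}<1],\\
\tau=4k+2:&\quad (3(m-k)+1)q-2(m-k)q-q\,\one[x_{v_k'}<1].
\end{align*}
The larger of the two is $q(m-k+1-\chi_k)$. This is nonnegative, and over $k\ge j$ it is maximized at $k=j$. Therefore
\[
g(x)=\frac qm\sum_{j=1}^m(m-j+1-\chi_j)=\frac{m+1}{6m}-\frac1{3m^2}\sum_{j=1}^m\chi_j .
\]

Set $\eps=\gamma/(4m)$. If $\vc\le r_0$, then some commitment has $\sum_j\chi_j=0$, so every $\eps$-optimal one has $\sum_j\chi_j<\gamma m$. If $\vc\ge r_0+\gamma m$, then every commitment has $\sum_j\chi_j\ge\gamma m$, since at most $r_0$ vertices are fully covered. So an $\eps$-optimal commitment decides satisfiability. Here $I=\mathrm{poly}(m)$ and $1/\eps=O(m)$. The two running times in the statement would therefore be $\mathrm{poly}(M)$ and $2^{o(M)}$, respectively.
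\end{proof}

\subsection{Covariances rule out an approximation scheme}

Let $f\in[0,1]^{2n}$ list all uncovered and covered follower payoffs of a security game. The \emph{mean--covariance set}, a special case of the sets of Delage and Ye \cite{DY10}, consists of all distributions of $f$ on this cube with $\bbE f=\bar f$ and $\mathrm{Cov}(f)\preceq\Sigma$.

\begin{theorem}\label{thm:cov}
There is a constant $\delta>0$ such that computing a $\delta$-optimal commitment in a security game with a mean--covariance set is NP-hard, even if $\Sigma$ is positive definite.
\end{theorem}

\begin{proof}
Take the graph from \eqref{eq:gap}. Let $J=\mathsf V\cup\mathsf E$, $R=|J|\le3m$, $\delta=\gamma/100$ and $r=|\mathsf V|$. For a vector $\xi\in\R^J$, define the payoffs by the following table, where $v\in\mathsf V$ and $j\in\mathsf E$.
\[
\begin{array}{c|c|c|c}
\text{target}&\text{leader payoff}&f^0&f^1\\\hline
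z&1&1-4\delta&1-4\delta\\
t_v&1&(1-4\delta)\xi_v&(1-4\delta)\xi_v\\
t_j&0&(1-3\delta)\xi_j&(1-3\delta)\xi_j\\
v&1/2&\xi_v+\sum_{j\ni v}\xi_j&0
\end{array}
\]
Let $\mu_0$ be the law of $f$ when $\xi$ is a uniformly random standard basis vector. Let $\bar f$ and $\Sigma_0$ be its mean and covariance, and put $\Sigma=\Sigma_0+\eta\,\mathrm{Id}$ with $\eta=\delta^3/(5R^2)$. We call $1-h$ the leader's \emph{loss}.

\emph{Every commitment yields a vertex cover.} Given $x$, let $U_x=\{v\in\mathsf V:x_v\le3\delta\}$. Let $c(x)$ be $|U_x|$ plus the number of edges with no endpoint in $U_x$, so that $c(x)\ge\vc$. Evaluate $x$ under $\mu_0$. If $\xi$ is the basis vector of some $v\in U_x$, then $v$ is attacked and the loss is $1/2$. If $\xi$ is the basis vector of an edge $j$, then $t_j$ or an endpoint of $j$ is attacked. The loss is then at least $1/2$, and it is $1$ if no endpoint lies in $U_x$. Hence
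\begin{equation}\label{eq:sound}
1-g(x)\ge\frac{c(x)+m}{2R}.
\end{equation}

\emph{A minimum vertex cover yields a good commitment.} Let $U$ be such a cover. Let $x^*$ fully cover the vertex targets outside $U$, and nothing else. Take any distribution in the ambiguity set. The covered payoffs of vertex targets vanish almost surely, since they are nonnegative with mean $0$. Define random variables
\[
\xi_v=f^0_{t_v}/(1-4\delta),\qquad \xi_j=f^0_{t_j}/(1-3\delta).
\]
They are nonnegative and have mean $1/R$. Consider the at most $R$ random variables
\[
f^0_z-(1-4\delta),\qquad f^0_v-\xi_v-\sum_{j\ni v}\xi_j\quad(v\in\mathsf V).
\]
Each is an affine function of $f$ that vanishes under $\mu_0$ and whose coefficient vector has squared norm at most $5R$. So each has mean $0$ and variance at most $5R\eta$. By Chebyshev's inequality, with probability at least $1-\delta$ all of them have absolute value at most $\delta$.

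On this event, the attacked target gives the follower at least $1-5\delta$, because $z$ does. It cannot be $t_j$ for an edge $j$. That would require $\xi_j\ge1/2$, and then an endpoint of $j$ in $U$ would give at least $\xi_j-\delta>(1-3\delta)\xi_j$. So the loss is $0$ unless some $v\in U$ is attacked. In that case the loss is $1/2$, and $\sum_{a\in U\cup\mathsf E}\xi_a\ge1-6\delta$. By Markov's inequality,
\begin{equation}\label{eq:complete}
1-g(x^*)\le\frac{\vc+m}{2R(1-6\delta)}+\delta\le\frac{\vc+m}{2R}+7\delta .
\end{equation}

By \eqref{eq:sound} and \eqref{eq:complete}, every $\delta$-optimal $x$ satisfies $\vc\le c(x)\le\vc+16R\delta<\vc+\gamma m$. So $c(x)$ distinguishes the two cases of \eqref{eq:gap}.
\end{proof}

The hardness comes from the off-diagonal entries of $\Sigma$. Suppose that in these instances we keep only the means and the bounds on the individual variances, and treat the payoffs of mean $0$ as known. Then Theorem~\ref{thm:cont}(a) applies with $1/\sigma$ polynomial in $m$.

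\section{Conclusion}

We studied distributionally robust commitment when the leader's information concerns each target separately. Up to an error $\eps$, the worst case over all joint distributions is certified by a ladder with $O(1/\eps)$ rungs. For security games with identical resources, this gives an approximation scheme whose exponent is almost optimal under ETH. The scheme extends to per-target moment and Wasserstein sets whose Slater constant or radius is at least inverse polynomial. No such scheme exists for general mean--covariance sets unless $\mathrm P=\mathrm{NP}$.

Several questions remain. Our lower bound leaves room for a running time of the form $2^{\mathrm{poly}(1/\eps)}\mathrm{poly}(I)$. We do not know whether the dependence on $1/\sigma$ and $1/\theta$ can be made polylogarithmic, or which scheduling constraints across sites preserve the approximation scheme. It would also be useful to test the exact program \eqref{eq:mip} on instances from applications.

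\end{document}
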